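# How long can an initial state imitate noise in low-rank recurrent neural networks?

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent neural networks (RNNs) fit to neural data can attribute variability either to a random initial state or to noise in the dynamics. Noisy networks have been found to need a much lower rank than deterministic ones, but it is unclear whether this reflects what the two model classes can express. Here, we determine how large a deterministic piecewise-linear RNN must be to reproduce $T$ steps of a stochastic RNN of rank $R$, when both are observed through Gaussian noise. For every stable, non-degenerate stochastic network, rank $R$ is necessary and sufficient, and the smallest number of units at this rank is $\Theta(\log T)$. At any higher rank $S$, it is $(\log T)^{R/S}$, up to a factor of at most order $\log\log T$. Above the upper bound, no test can reliably tell the two networks apart. Below the lower bound, one moment test rejects every deterministic network. Recurrent noise therefore saves a logarithmic number of units, and it saves no rank.

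## 1 Introduction

A generative model of neural activity has to explain why recordings vary over time and between trials. Many RNN-based models use deterministic transitions, so that all latent variability comes from the initial state [3, 4]. Pals et al. [1] instead fit low-rank RNNs [2] with stochastic transitions. They argue that an initial state is unlikely to account for all the variability in long recordings. On EEG data, their stochastic network of rank 3 matched the sample quality of a deterministic network of rank 16.

This raises a quantitative question: *for how long can a deterministic network with $N$ units pass for a stochastic one, and does it need extra rank to do so?* Chaotic systems are known to be able to resemble random ones [5–7], but those results do not relate the size of a network to the length of a recording. A fixed network has finitely many linear regions, whereas an observer collects new evidence at every time step.

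Here, we show that a deterministic network of the same rank can keep up the imitation for $e^{\Theta(N)}$ steps, and no longer. First, we use the count of linear regions that makes fixed points tractable in [1] to show that every deterministic network obeys a polynomial identity of low degree. This identity can be detected through the observation noise. Second, we construct deterministic networks that attain the resulting bound. The same two arguments give the rate at which extra rank can be traded for units. We then extend the constructions to Gaussian initial states, and the lower bounds to learned observation noise.

## 2 Theory and methods

### 2.1 Stochastic teachers

The teacher is the state space model of [1] with linear Gaussian observations:

$$z_1\sim\mathcal N(\mu_1,\Sigma_1),\qquad z_{t+1}=F(z_t)+\xi_{t+1},\qquad y_t=Wz_t+\eta_t. \tag{1}$$

Here $z_t\in\mathbb R^R$, $y_t\in\mathbb R^d$, and $F(z)=az+\tilde{\mathbf N}^{\mathsf T}\phi(\mathbf Mz)$ with continuous piecewise-linear activations $\phi$. The noise terms $\xi_t\sim\mathcal N(0,\Sigma_z)$ and $\eta_t\sim\mathcal N(0,\Sigma_y)$ are independent. We make two assumptions.

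- **Non-degeneracy.** The matrices $\Sigma_1,\Sigma_z,\Sigma_y$ are positive definite, and $W$ has rank $R$.
- **Stability.** For some norm, some $0<\rho<1$ and some $C_0$, we have $\|F(z)\|\le\rho\|z\|+C_0$ for all $z$.

Stability is automatic for bounded activations with $0\le a<1$. This includes the clipped networks that were fit to all real-world datasets in [1].

### 2.2 Deterministic students

A student of rank $S$ with $N$ units has latent state $v_t\in\mathbb R^S$ and follows

$$v_{t+1}=G(v_t)=a'v_t+\sum_{i=1}^N\mathbf n_i\,\phi_i(\mathbf m_i^{\mathsf T}v_t),\qquad y_t=Av_t+b+\eta_t. \tag{2}$$

Its units are either ReLUs, $\phi_i(x)=\max(x-h_i,0)$, or clipped units, $\phi_i(x)=\max(x+h_i,0)-\max(x,0)$. Our results hold for both choices and for every leak parameter $a'\in[0,1)$. The weights, the readout $(A,b)$ and the distribution of $v_1$ are free. Until Section 3.3, the student has the same observation noise as the teacher.

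Let $N_S(T,\varepsilon)$ be the smallest $N$ for which some student of rank $S$ generates a sequence $y_{1:T}$ within total variation distance $\varepsilon$ of the teacher's. This distance compares whole sequences, so it controls the distribution of every score computed from a sample, including state-space divergences and power spectra.

Throughout, $c$, $C$ and $T_0$ are positive constants that depend only on the teacher and on $S$. Their values may change from line to line.

## 3 Results

### 3.1 Recurrent noise saves units, but not rank

**Proposition 1.** *Let $T\ge T_0$ and $1/T\le\varepsilon\le1-3/\sqrt T$.*

1. *If $S<R$, then $N_S(T,\varepsilon)=\infty$.*
2. *If $S=R$, then*
$$c\log T\le N_R(T,\varepsilon)\le C\log T.$$
3. *If $S>R$, then*
$$c\left(\frac{\log T}{\log\log T}\right)^{R/S}\le N_S(T,\varepsilon)\le C(\log T)^{R/S}.$$

*Proof.* See Supplement A.6.

*Sketch.* The student has $O(N^S)$ linear regions. Any $k$ consecutive states therefore lie on a limited number of $S$-dimensional affine subspaces, and they satisfy a polynomial equation. For $S=R$, its degree is $m=O(N)$. The student's latent moment matrix of order $m$ is then singular, while the teacher's is not. We show that $e^{O(m)}$ noisy observations reveal the difference.

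For the upper bounds, we replace the teacher by a Markov chain on $O((\log T)^R)$ points. The points are nodes of integration rules adapted to the teacher's linear regions, which gives exponential accuracy despite the kinks of $F$. We choose them among the projected vertices of $O((\log T)^{R/S})$ hyperplanes in $\mathbb R^S$. Four units per hyperplane give a network that can follow any sequence of these vertices, and its initial state selects the sequence.

Equivalently, the longest recording that $N$ units can imitate has length $e^{\Theta(N)}$ at rank $R$. At rank $S>R$, its length is between $\exp(cN^{S/R})$ and $\exp(CN^{S/R}\log N)$. The bounds are the same over the whole range of $\varepsilon$, from nearly perfect imitation to nearly certain detection.

### 3.2 A Gaussian initial state suffices

The students in Proposition 1 use a specially designed initial distribution. In practice, initial states are Gaussian, and the first steps of a generated trajectory are often discarded [1]. We call such unobserved steps a *warm-up*. The lower bounds still apply, since they allow any distribution at the first observed step.

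**Proposition 2.** *Let $T\ge T_0$. Total variation distance at most $1/T$ can be reached from an isotropic Gaussian initial state by each of the following:*

1. *a student of any rank $S\ge R$ with at most $C(\log T)^{R/S}$ units, after a warm-up of non-random length depending on $T$;*
2. *a student of rank $R$ with at most $C(\log T)^{2R}$ units, after a warm-up of one step.*

*Proof.* See Supplement A.7.

*Sketch.* In the first construction, eight extra units convert the initial state into a random delay, after which the network follows one stored orbit. This retains the bounds of Proposition 1, but the warm-up is extremely long. In the second, an expanding piecewise-linear map simulates the Markov chain one step at a time.

### 3.3 Learned observation noise does not remove the lower bounds

A student might try to absorb latent variability into its observation noise. With unrestricted covariance this can succeed. If $F=0$ and $z_1\sim\mathcal N(0,\Sigma_z)$, a constant student with noise covariance $W\Sigma_zW^{\mathsf T}+\Sigma_y$ is exact. It cannot succeed when the noise is independent across sufficiently many channels.

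**Proposition 3.** *Assume that $\Sigma_y$ is diagonal, that every $R$ rows of $W$ are linearly independent, and that $d\ge R+S+1$. For each fixed $\varepsilon<1$ and all sufficiently large $T$, the lower bounds of Proposition 1 also hold for students with arbitrary diagonal observation covariance.*

*Proof.* See Supplement A.8.

## 4 Discussion

Here we determined how much a deterministic low-rank RNN must grow to replace recurrent noise. The lower bounds confirm the expectation of Pals et al. [1]: no fixed piecewise-linear network can explain arbitrarily long recordings through its initial state. However, the recording needed to expose a network can be exponentially long in its size.

The upper bounds also bear on the reduction from rank 16 to rank 3. Any sample quality reached by a stochastic network of rank 3 that satisfies our assumptions is also reached by some deterministic network of rank 3. The observed gap must therefore come from restrictions on width or weights, or from training. Our students have very steep activation profiles, and we do not claim that gradient descent would find them. We have also not evaluated the constants for the fitted models.

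The observational equivalence of deterministic and stochastic systems has been studied in ergodic theory and physics [5–7]. The simulation of a finite Markov chain by a piecewise-linear map, used in the second part of Proposition 2, goes back to Kalman [8]. Lalley and Nobel [9] showed that Gaussian observation noise can prevent the recovery of a chaotic trajectory, and recent work proposes practical criteria for separating chaos from noise [10, 11]. Feedforward ReLU networks can turn low-dimensional random inputs into higher-dimensional distributions, with error measured in Wasserstein distance [12, 13]. Noisy low-rank RNNs can approximate stochastic differential equations [14]. To our knowledge, none of these works gives matching bounds between the size of a deterministic recurrent model and the time for which it is statistically indistinguishable from a stochastic one.

The closest quantitative results concern static mixtures. Wu and Verdú [15] used quadrature to approximate a Gaussian input to a Gaussian channel. Ma, Wu and Yang [16] showed that $\Theta(\log(1/\varepsilon))$ atoms are necessary and sufficient, in the worst case, for one-dimensional subgaussian mixing distributions. We take moment matching and moment matrices from this literature; see also Lindsay [17]. In our setting, the observations are dependent, the latent distribution need not be discrete, and the transition density is not analytic. We also count units instead of atoms, which is the source of the exponent $R/S$. The duality argument in Lemma 3 follows Mhaskar, Narcowich and Ward [18], and the dimension count in Lemma 1 is a standard use of the polynomial method [19].

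Several questions remain. For $S>R$, our bounds differ by a factor of order $(\log\log T)^{R/S}$. With a Gaussian initial state and a one-step warm-up, they leave the range from $\log T$ to $(\log T)^{2R}$. The proofs do not cover Poisson observations or continuous time.

Taken together, these results show that stochastic transitions let one fixed network describe recordings of every length. A deterministic network can do so at the same rank only by growing, and logarithmic growth is enough.

## References

1. M. Pals, A. E. Sağtekin, F. Pei, M. Gloeckler, J. H. Macke. Inferring stochastic low-rank recurrent neural networks from neural data. *NeurIPS*, 2024. arXiv:2406.16749.
2. F. Mastrogiuseppe, S. Ostojic. Linking connectivity, dynamics, and computations in low-rank recurrent neural networks. *Neuron*, 2018.
3. C. Pandarinath et al. Inferring single-trial neural population dynamics using sequential auto-encoders. *Nature Methods*, 2018.
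4. F. Hess, Z. Monfared, M. Brenner, D. Durstewitz. Generalized teacher forcing for learning chaotic dynamics. *ICML*, 2023.
5. D. S. Ornstein, B. Weiss. Statistical properties of chaotic systems. *Bulletin of the AMS*, 1991.
6. C. Werndl. Are deterministic descriptions and indeterministic descriptions observationally equivalent? *Studies in History and Philosophy of Modern Physics*, 2009.
7. M. Cencini, M. Falcioni, E. Olbrich, H. Kantz, A. Vulpiani. Chaos or noise: difficulties of a distinction. *Physical Review E*, 2000.
8. R. E. Kalman. Nonlinear aspects of sampled-data control systems. *Proceedings of the Symposium on Nonlinear Circuit Analysis*, 1956.
9. S. P. Lalley, A. B. Nobel. Denoising deterministic time series. arXiv:nlin/0604052, 2006.
10. S. Tanweer, F. A. Khasawneh. Detecting stochasticity in discrete signals via nonparametric excursion theorem. arXiv:2601.06009, 2026.
11. J. Choi, A. L. Chanu, J.-M. Park. Learning a quantitative criterion for distinguishing chaos from noise. arXiv:2608.07109, 2026.
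12. B. Bailey, M. Telgarsky. Size-noise tradeoffs in generative networks. *NeurIPS*, 2018.
13. D. Perekrestenko, S. Müller, H. Bölcskei. Constructive universal high-dimensional distribution generation through deep ReLU networks. *ICML*, 2020.
14. R. Nartallo-Kaluarachchi, R. Lambiotte, A. Goriely. Embedding stochastic dynamics in latent manifolds of recurrent neural networks. arXiv:2602.14885, 2026.
15. Y. Wu, S. Verdú. The impact of constellation cardinality on Gaussian channel capacity. *Allerton Conference*, 2010.
16. Y. Ma, Y. Wu, P. Yang. On the best approximation by finite Gaussian mixtures. arXiv:2404.08913, 2024.
17. B. G. Lindsay. Moment matrices: applications in mixtures. *Annals of Statistics*, 1989.
18. H. N. Mhaskar, F. J. Narcowich, J. D. Ward. Spherical Marcinkiewicz–Zygmund inequalities and positive quadrature. *Mathematics of Computation*, 2001.
19. L. Guth. *Polynomial Methods in Combinatorics*. AMS, 2016.
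20. T. Zaslavsky. Facing up to arrangements: face-count formulas for partitions of space by hyperplanes. *Memoirs of the AMS*, 1975.
21. G. Szegő. *Orthogonal Polynomials*. AMS, 4th edition, 1975.
22. A. Zygmund. *Trigonometric Series*. Cambridge University Press, 2nd edition, 1959.

## A Supplemental material

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $L=\log T$. We always take $T$ sufficiently large. Sections A.1 and A.2 prepare the lower bounds, and Sections A.3 to A.5 prepare the upper bounds.

### A.1 Preliminaries: Polynomial identities of deterministic networks

**Lemma 1.** *For $N\ge2$ there are positive integers $m,k$, depending only on $N,R,S$, with*

$$m+k\le\begin{cases}2&\text{if }S<R,\\ CN&\text{if }S=R,\\ CN^{S/R}\log N&\text{if }S>R,\end{cases}$$

*and with the following property. For every student map $G$ with at most $N$ units and every affine map $\ell:\mathbb R^S\to\mathbb R^R$, some nonzero polynomial $P$ on $\mathbb R^{Rk}$ of degree at most $m$ satisfies*

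$$P\big(\ell(v),\ell(G(v)),\dots,\ell(G^{k-1}(v))\big)=0\qquad\text{for all }v.$$

*Proof.* An arrangement of $n$ hyperplanes in $\mathbb R^S$ has at most $\sum_{j\le S}\binom nj\le(n+1)^S$ regions [20]. Each unit has at most two breakpoints. Hence $G$ agrees at every point with one of $Q=(2N+1)^S$ affine maps.

The argument of $P$ therefore agrees at every $v$ with one of $Q^{k-1}$ affine maps from $\mathbb R^S$ to $\mathbb R^{Rk}$. Vanishing on the image of one such map imposes at most $\binom{m+S}{S}$ linear conditions on $P$. A nonzero solution exists as soon as

$$\binom{m+Rk}{Rk}>Q^{k-1}\binom{m+S}{S}. \tag{3}$$

If $S<R$, take $m=k=1$.

If $S=R$, take $k=2$ and $m=2R(2N+1)$. The ratio of the two binomial coefficients is $\prod_{j=R+1}^{2R}(m+j)/j>(m/2R)^R=Q$.

If $S>R$, put $q=\lceil(2Q)^{1/R}\rceil$ and $m=Rkq$. The left side of Eq. 3 is at least $q^{Rk}\ge(2Q)^k$, and $\binom{m+S}S\le(m+1)^S$. It suffices that $2^k>(Rkq+1)^S$, which holds for $k=\lceil C\log N\rceil$. ∎

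### A.2 Preliminaries: Detecting an identity through observation noise

**Lemma 2.** *Fix $C_1$, and let the constants also depend on $C_1$. Suppose that $m+k\le cL$ and that the $R\times R$ matrices $\Sigma',\Sigma$ satisfy $0\preceq\Sigma'\preceq\Sigma\preceq C_1I$. Then there is a set $E\subset(\mathbb R^R)^T$ with two properties.*

1. *If $u_t$ is the teacher's state $z_t$ plus independent $\mathcal N(0,\Sigma)$ noise, then $\Pr(u_{1:T}\in E)\ge1-T^{-1/2}$.*
2. *Let $x_{1:T}$ be any fixed sequence such that one nonzero polynomial of degree at most $m$ vanishes on all its windows $(x_{t+1},\dots,x_{t+k})$. If $u_t$ is $x_t$ plus independent $\mathcal N(0,\Sigma')$ noise, then $\Pr(u_{1:T}\in E)\le T^{-1/2}$.*

*Proof.* For the teacher, let $x_t$ be $z_t$ plus independent $\mathcal N(0,\Sigma-\Sigma')$ noise. In both cases we can then write $u_t=x_t+\zeta_t$ with independent $\zeta_t\sim\mathcal N(0,\Sigma')$.

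Let $B=\lfloor T/k\rfloor-1\ge T/(2k)$. For $j=1,\dots,B$, collect the times $jk+1,\dots,jk+k$ into blocks $U_j=X_j+Z_j\in\mathbb R^{Rk}$.

**Two properties of the teacher.** Put $\xi_1=z_1$. Stability and the Cauchy–Schwarz inequality give

$$|z_t|^2\le C\sum_{s\le t}\rho^{t-s}(1+|\xi_s|^2).$$

For a time interval $\mathcal I$, it follows that $\sum_{t\in\mathcal I}|z_t|^2\le\sum_sw_s(1+|\xi_s|^2)$, where $0\le w_s\le C$ and $\sum_s w_s\le C|\mathcal I|$. The $\xi_s$ are independent Gaussians, so for some constant $\theta_0>0$,

$$\mathbb E\exp\Big(\theta_0\sum_{t\in\mathcal I}|z_t|^2\Big)\le C^{|\mathcal I|}. \tag{4}$$

After decreasing $\theta_0$, the same bound holds for $\zeta_t$ and for the teacher's $u_t$.

Next, condition on all variables up to time $jk$. Since $|F(z)|\le C(1+|z|)$, the next $k$ teacher states have density at least $\exp(-C(k+|z_{jk}|^2+|x|^2))$ at $x\in\mathbb R^{Rk}$. By Jensen's inequality, adding independent noise of bounded covariance preserves a bound of this form. Thus there is a constant $\sigma>0$ such that the conditional density of $X_j$ is at least

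$$e^{-C(k+|z_{jk}|^2)}\,\gamma(x), \tag{5}$$

where $\gamma$ is the density of $\mathcal N(0,\sigma^2I_{Rk})$.

**The test.** Let $H(x)$ be the vector of product Hermite polynomials of total degree at most $m$, normalised so that $\int HH^{\mathsf T}\gamma=I$. For the orthonormal Hermite polynomials $H_j$ of a standard Gaussian, Mehler's formula [21] gives, for $w\in\mathbb C$ and $0<\theta<1$,

$$\sum_{j\ge0}\theta^j|H_j(w)|^2=(1-\theta^2)^{-1/2}\exp\Big(\frac{\theta(\operatorname{Re}w)^2}{1+\theta}+\frac{\theta(\operatorname{Im}w)^2}{1-\theta}\Big).$$

Set $K=3/\theta_0$, and fix $\kappa>0$ with $4\kappa\le\theta_0$ and $16\kappa K\le1/10$. Multiply Mehler's formula over coordinates, using $\theta=\min(1/2,\kappa\sigma^2/2)$. This gives

$$|H(w)|^2\le\theta^{-m}2^{Rk}e^{\kappa|w|^2}\qquad\text{for all }w\in\mathbb C^{Rk}.$$

Let $Z'$ be an independent copy of $Z_1$, and define the real symmetric matrix

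$$\Phi(u)=\mathbb E\big[H(u+iZ')H(u+iZ')^{\mathsf T}\big].$$

The distribution of $Z_j+iZ'$ is invariant under multiplication by $e^{i\alpha}$. Every homogeneous polynomial of positive degree in this vector therefore has mean zero. Consequently,

$$\mathbb E\,\Phi(x+Z_j)=H(x)H(x)^{\mathsf T},\qquad \|\Phi(u)\|_F\le C^{m+k}e^{\kappa|u|^2}. \tag{6}$$

Let $E$ be the event that

$$\max_j|U_j|^2\le KL\qquad\text{and}\qquad\lambda_{\min}\Big(\frac1B\sum_j\Phi(U_j)\Big)\ge T^{-1/10}.$$

We choose $c$ last, so that every factor $C^{m+k}$ below is at most $T^{1/20}$. In particular, $C^{m+k}/B\le T^{-4/5}$.

**The teacher passes.** By Eq. 4 and a union bound, the first condition fails with probability at most $1/T$.

Let $\bar\Phi_j$ be the conditional mean of $\Phi(U_j)$ given all variables up to time $jk$. Eqs. 5 and 6 imply $\bar\Phi_j\succeq e^{-C(k+|z_{jk}|^2)}I$. By Eq. 4, we have $\sum_{t\le T}|z_t|^2\le CT$ with probability at least $1-e^{-T}$. On this event, Jensen's inequality gives

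$$\frac1B\sum_j\bar\Phi_j\succeq e^{-Ck}I\succeq2T^{-1/10}I.$$

The matrices $\Phi(U_j)-\bar\Phi_j$ are martingale differences. By Eqs. 4 and 6,

$$\mathbb E\Big\|\frac1B\sum_j\big(\Phi(U_j)-\bar\Phi_j\big)\Big\|_F^2\le \frac{C^{m+k}}B\le T^{-4/5}.$$

This norm exceeds $T^{-1/10}$ with probability at most $T^{-3/5}$. The three failure probabilities sum to less than $T^{-1/2}$.

**A sequence with an identity fails.** Suppose first that $|X_j|^2>4KL$ for some $j$. Then $E$ requires $|Z_j|^2>KL$, which has probability at most $T^{-2}$.

Otherwise, write the polynomial as $P=p^{\mathsf T}H$ with $|p|=1$. The variables $p^{\mathsf T}\Phi(U_j)p$ are independent. By Eq. 6, their means are $P(X_j)^2=0$, and their second moments are at most $C^{m+k}T^{16\kappa K}\le C^{m+k}T^{1/10}$. Their average is an upper bound on the smallest eigenvalue in the definition of $E$. By Chebyshev's inequality, it reaches $T^{-1/10}$ with probability at most $T^{-4/5+1/10+1/5}=T^{-1/2}$. ∎

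### A.3 Preliminaries: Integration rules on projected grids

Call a finite set $X\subset[-1,1]^R$ *$\tau$-dense* if every $\theta\in[0,\pi]^R$ is within $\tau$ of $\arccos x$ for some $x\in X$. Here $\arccos$ acts coordinatewise, and distance is measured in the maximum norm.

**Lemma 3.** *For each $J\ge1$ there is $c_J\in(0,1)$, depending only on $J$ and $R$, with the following property. Let $m\ge1$, let $X$ be $(c_J/m)$-dense, and let $\psi:[-1,1]^R\to[1/J,1]$ be measurable. Then there are weights $w_x\ge0$ such that $\sum_{x\in X}w_xP(x)=\int P\psi$ for every polynomial $P$ of degree at most $m$.*

*Proof.* By Farkas' lemma, it suffices to show that $P\ge0$ on $X$ implies $\int P\psi\ge0$. Put $\tau=c_J/m$ and

$$f(\theta)=P(\cos\theta)\prod_{k=1}^R\sin\theta_k,\qquad \omega(\theta)=\sup_{|s|_\infty\le\tau}|f(\theta+s)-f(\theta)|.$$

Bernstein's inequality states that a trigonometric polynomial $g$ of degree $n$ satisfies $\|g'\|_1\le n\|g\|_1$ on the circle [22]. The function $f$ has degree at most $m+1$ in each variable. Expanding it in a Taylor series gives, on the torus,

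$$\int\omega\le\sum_{\alpha\ne0}\frac{\tau^{|\alpha|}}{\alpha!}\int|\partial^\alpha f|\le\big(e^{R\tau(m+1)}-1\big)\int|f|\le\frac1{J+1}\int|f|,$$

provided that $c_J$ is small. Both $\omega$ and $|f|$ are even in each variable, so the inequality also holds on $[0,\pi]^R$.

Every point of $[0,\pi]^R$ is within $\tau$ of a point where $f\ge0$. Hence the negative part of $f$ satisfies $f_-\le\omega$ there. It follows that $\int f_+\ge J\int f_-$ on this cube, and

$$\int P\psi=\int_{[0,\pi]^R}f(\theta)\,\psi(\cos\theta)\,d\theta\ge\frac1J\int f_+-\int f_-\ge0.\qquad∎$$

A *grid* in $\mathbb R^S$ is the image of a product $E_1\times\dots\times E_S$ of finite subsets of $\mathbb R$ under an invertible affine map. Its *size* is $\sum_i|E_i|$, the number of hyperplanes that define it. Let $\operatorname{pr}$ denote projection onto the first $R$ coordinates.

**Lemma 4.** *Let $S\ge R$ and $0<\tau\le1$. There is a union of grids in $\mathbb R^S$, of total size at most $C\tau^{-R/S}$, whose projection contains a $\tau$-dense set.*

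*Proof.* If $S=R$, take $\{\cos(j\pi/n):0\le j\le n\}^R$ with $n=\lceil\pi/\tau\rceil$. Now assume $S>R$.

**Filling one box.** Let $n,q_1,\dots,q_R$ be positive integers with

$$q_1\cdots q_R\le n^{S-R}. \tag{7}$$

We construct a grid of size at most $Cn$ whose projection meets every unit cell $j+[0,1)^R$ with integers $0\le j_k<nq_k$.

Put $Q_k=q_1\cdots q_{k-1}$. For $0\le i<S-R$, let $\alpha_{ik}\in[0,q_k)$ be the real number $n^i/Q_k$ reduced modulo $q_k$. The grid consists of the points $(x_1,\dots,x_R,d_0,\dots,d_{S-R-1})$ with

$$x_k=q_ke_k+\sum_i\alpha_{ik}d_i,\qquad e_k\in\{-Sn,\dots,Sn\},\quad d_i\in\{0,\dots,n-1\}.$$

Given $j$, let $r_k=j_k\bmod q_k$ and $Y=\sum_kr_kQ_k$. By Eq. 7, $Y<n^{S-R}$, so we can take the $d_i$ to be its digits in base $n$. Then

$$\sum_i\alpha_{ik}d_i\equiv \frac Y{Q_k}\equiv r_k+\beta_k\pmod{q_k},\qquad \beta_k=\sum_{l<k}\frac{r_lQ_l}{Q_k}\in[0,1).$$

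Some integer $e_k$ therefore gives $x_k=j_k+\beta_k$. Both $x_k$ and $\sum_i\alpha_{ik}d_i$ lie in $[0,Snq_k]$, so $|e_k|\le Sn$, as required.

By rescaling, the construction applies to any axis-parallel box divided into $nq_k$ equal parts along axis $k$.

**Dividing the cube into boxes.** Choose $p=2^\Lambda\in[2/\tau,4/\tau)$. Divide $[0,\pi/2]$ into the intervals $[\pi2^{-l-2},\pi2^{-l-1}]$, of level $l=0,\dots,\Lambda-1$, and the interval $[0,\pi/(2p)]$, of level $\Lambda$. Reflect this division to $[\pi/2,\pi]$.

Suppose the cosine image of an interval of level $l$ is cut into at least $p2^{-l}$ equal parts. Then each part has angular length at most $\pi/(2p)\le\tau$. For $l=\Lambda$ this is immediate. For $l<\Lambda$ it holds because the sine varies by a factor of at most two on the interval.

Products of these cosine images divide $[-1,1]^R$ into boxes. For a box with levels $l_1,\dots,l_R$ and largest level $l$, set

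$$n=\big\lceil2^Rp^{R/S}2^{-l/S^2}\big\rceil,\qquad q_k=\big\lceil p2^{-l_k}/n\big\rceil,\qquad g=p^{1-R/S}2^{l/S^2}.$$

We have $p/n\le g$ and $g\ge p^{1/S}\ge2^{l/S}$. Hence every $q_k$ is at most $2g$, and $q_k\le2g2^{-l/S}$ when $l_k=l$. This gives

$$\prod_kq_k\le2^Rg^R2^{-l/S}=2^R\big(p^{R/S}2^{-l/S^2}\big)^{S-R}\le n^{S-R}.$$

Thus Eq. 7 holds, and $nq_k\ge p2^{-l_k}$. One grid per box therefore yields a $\tau$-dense set.

Finally, $p^{R/S}2^{-l/S^2}\ge1$, and at most $(2l+2)^R$ boxes have largest level $l$. The total size is at most

$$Cp^{R/S}\sum_{l\ge0}(2l+2)^R2^{-l/S^2}\le C\tau^{-R/S}.\qquad∎$$

### A.4 Preliminaries: Replacing the teacher by a finite Markov chain

**Lemma 5.** *Let $S\ge R$. There are a union of grids $V\subset\mathbb R^S$, of total size at most $CL^{R/S}$, and a Markov chain $(x_t)$ on a set $X\subset\operatorname{pr}(V)$, such that $(Wx_t+\eta_t)_{t\le T}$ is within total variation distance $T^{-2}$ of the teacher's observations. The chain is time-homogeneous, and its initial and transition probabilities are positive.*

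*Proof.* Write $p(x\mid z)$ for the teacher's transition density, $p(x\mid *)$ for its initial density, and $g(y\mid x)$ for the observation density.

**The nodes.** By approximating the norm and slightly increasing $\rho$ and $C_0$, we may assume that the norm in the stability condition has a polytope as its unit ball. Let $\Omega=\{z:\|z\|\le K\sqrt L\}$. If $z\in\Omega$, then $\|F(z)\|\le\rho K\sqrt L+C_0$. For a large constant $K$, Gaussian tail bounds therefore give

$$\int_{\Omega^c}p(x\mid z)\,dx\le T^{-4}\qquad\text{for all }z\in\Omega\cup\{*\}. \tag{8}$$

Cut $\Omega$ along the teacher's breakpoint hyperplanes, and triangulate the pieces without adding vertices. The number of simplices is bounded independently of $T$.

Each simplex is a union of a bounded number of parallelepipeds. To see this, note that every point has a barycentric coordinate of at least $1/(R+1)$. In the other $R$ coordinates, take a cube in the positive orthant that contains the point and belongs to the lattice of side $1/(R(R+1))$. On this cube, the $R$ coordinates sum to at most one, so the cube lies in the simplex.

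We obtain $\Omega=\Pi_1\cup\dots\cup\Pi_J$, where $J\le C$ and $F$ is affine on each parallelepiped $\Pi_i$. Put $\psi(x)=1/\#\{i:x\in\Pi_i\}$, so that $\int_\Omega f=\sum_i\int_{\Pi_i}f\psi$.

Let $D=\lceil K'L\rceil$, with $K'$ chosen below. Identify each $\Pi_i$ affinely with $[-1,1]^R$, and apply Lemmas 3 and 4 with $m=2D$. This gives a nonnegative, finitely supported measure $\lambda_i$ on $\Pi_i$ that agrees with $\psi\,dx$ on polynomials of degree at most $2D$. The measure $\lambda=\sum_i\lambda_i$ has mass $\operatorname{vol}\Omega\le CL^{R/2}$. Its support $X$ lies in the projection of a union of grids of total size at most $CL^{R/S}$.

**One time step.** We claim that, for all $z\in\Omega\cup\{*\}$,

$$\iint\Big|\int p(x\mid z)\,g(y\mid x)\,p(z'\mid x)\,\big(\lambda(dx)-dx\big)\Big|\,dy\,dz'\le T^{-3}. \tag{9}$$

The part with $x\notin\Omega$ contributes at most $T^{-4}$, by Eq. 8.

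For $x\in\Omega$, the means of $y$ and $z'$ have norm $O(\sqrt L)$. Also, $p(x\mid z)$ is bounded, and both measures give $\Omega$ mass at most $CL^{R/2}$. For a large constant $K_1$, the part with $|(y,z')|>K_1\sqrt L$ thus contributes at most $T^{-4}$.

For the remaining $(y,z')$, the integrand on $\Pi_i$ is a bounded constant times $e^{-q(x)}$. Here $q$ is a quadratic polynomial with $0\le q\le K_2L$ on $\Pi_i$, and $K_2$ does not depend on $K'$. Take $K'=\max(5,e^2K_2)$. Then

$$\Big|e^{-q}-\sum_{j<D}\frac{(-q)^j}{j!}\Big|\le\frac{(K_2L)^D}{D!}\le e^{-D}\le T^{-5}.$$

The measure $\lambda_i$ integrates this Taylor polynomial exactly. All volumes involved are polynomial in $L$, so this part also contributes at most $T^{-4}$. This proves Eq. 9.

**The whole sequence.** Put $Z(z)=\int p(x\mid z)\lambda(dx)$. Eq. 9 implies $|Z(z)-1|\le T^{-3}$. Define the initial and transition probabilities of the chain by

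$$\hat p(x\mid z)=p(x\mid z)\,\lambda(\{x\})/Z(z).$$

The normalisation adds at most $T^{-3}$ to the left side of Eq. 9. Drawing $x$ from $\hat p(\cdot\mid z)$ instead of $p(\cdot\mid z)$ therefore changes the distribution of $(y,z')$ by at most $T^{-3}$ in total variation.

For $0\le j\le T$, consider the process whose first $j$ states are drawn using $\hat p$, and whose later states are drawn using $p$. Processes $j-1$ and $j$ agree before time $j$. Given that history, their distributions of $(y_j,x_{j+1})$ differ by at most $T^{-3}$. Given $x_{j+1}$, they evolve identically. Their observation sequences thus differ by at most $T^{-3}$, and summing over $j$ proves the lemma. ∎

### A.5 Preliminaries: Following any sequence of grid points

We use one fact about the activations. A continuous, compactly supported, piecewise-linear function $f:\mathbb R\to\mathbb R^S$ with $n$ breakpoints can be written as

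$$f(x)=\sum_{j=1}^nw_j\max(x-h_j,0),\qquad\sum_jw_j=0.$$

Subtracting $\max(x,0)$ from every activation leaves this sum unchanged. Hence $v\mapsto f(\mathbf m^{\mathsf T}v)$ is realised by $n$ ReLUs, and also by $n$ clipped units.

**Lemma 6.** *Let $V\subset\mathbb R^S$ be a union of grids of total size $n$, and let $\delta>0$. There is a student map $G$ with $4n$ units such that, for every finite sequence $p_1,p_2,\dots$ in $V$, some orbit of $G$ satisfies $|v_t-p_t|\le\delta$ for all $t$ in the sequence.*

*Proof.* Each grid has affine coordinates $\ell_1,\dots,\ell_S$, and is defined by the hyperplanes $\ell_i=e$ for $e\in E_i$. Translate the grids by generic vectors of length at most $\delta/2$. Then no point of one grid lies on a hyperplane of another.

Let $\beta(s)=s$ on $[-1,1]$, let $\beta=0$ outside $[-2,2]$, and interpolate linearly in between. This function has four breakpoints. With $\mathbf e_i$ the standard basis vectors, define

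$$G(v)=a'v+\Gamma\sum_{\text{grids}}\ \sum_{i=1}^S\ \sum_{e\in E_i}\beta\Big(\frac{\ell_i(v)-e}{\nu}\Big)\mathbf e_i. \tag{10}$$

For a translated grid point $p$, use the coordinates of its own grid to define the cell

$$\mathcal C_p=\{v:|\ell_i(v)-\ell_i(p)|\le\nu\text{ for all }i\}.$$

Choose $\nu>0$ so small that every cell lies within $\delta/2$ of its centre, and only the $S$ terms belonging to $p$ are nonzero on $\mathcal C_p$.

In the coordinates $s_i=(\ell_i(v)-\ell_i(p))/\nu$, the cell is $[-1,1]^S$, and $G=a'v+\Gamma s$ on it. This map is affine in $s$, with linear part $\Gamma I+O(1)$ and offset $O(1)$ as $\Gamma\to\infty$. For large $\Gamma$, the image of every cell therefore contains all cells.

Given a sequence, pick a point in its last cell, and successively choose preimages in the preceding cells. ∎

### A.6 Proof of Proposition 1

**Lower bounds.** Let $W^+$ be a left inverse of $W$, and put $u_t=W^+y_t$ and $\Sigma=W^+\Sigma_y(W^+)^{\mathsf T}$. For the teacher, $u_t$ is $z_t$ plus independent $\mathcal N(0,\Sigma)$ noise. For a student, it is $\ell(v_t)=W^+(Av_t+b)$ plus the same noise.

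Suppose that $S<R$, or that $N$ is below the stated lower bound with $c$ sufficiently small. Lemma 1 then gives $m,k$ that satisfy the hypothesis of Lemma 2. For $S>R$, this uses $\log N\le\log\log T$.

Apply Lemma 2 with $\Sigma'=\Sigma$. The teacher assigns probability at least $1-T^{-1/2}$ to $E$. Conditional on any value of $v_1$, the student assigns it probability at most $T^{-1/2}$. The total variation distance is therefore at least $1-2T^{-1/2}>\varepsilon$. The event $E$ does not depend on the student's parameters, so one test rejects all these students.

**Upper bounds.** Take $V$ and the chain from Lemma 5. Take $G$ from Lemma 6 with $\delta=T^{-2}$, and use the readout $W\operatorname{pr}(v)$. This student has at most $CL^{R/S}$ units.

For each path $x_{1:T}$ of the chain, choose a lift to $V$ and an initial state whose orbit follows that lift within $\delta$. Draw $v_1$ by drawing a path and taking its initial state.

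Given the path, the student's observations and $(Wx_t+\eta_t)_{t\le T}$ are Gaussian with the same covariance. Their means differ by at most $C\delta$ per step, so their total variation distance is at most $C\delta\sqrt T$. The student is thus within $T^{-2}+CT^{-3/2}\le1/T$ of the teacher. ∎

### A.7 Proof of Proposition 2

**Part 1.** Keep $V$, $X$, $G$, $\delta$ and the readout from A.6. Choose a unit vector $g$ that is not parallel to any hyperplane in Eq. 10. For large $s_0$, all bump terms in Eq. 10 vanish within distance one of the ray $\{sg:s\ge s_0-1\}$. We can also ensure that $g^{\mathsf T}v<s_0-2$ within distance one of $V$.

*A random delay.* Fix an integer $M\ge T^3|X|^T$ and a small $\sigma>0$, and put $\iota=\sigma/M$. Write $v=(s_0+s)g+v_\perp$ with $v_\perp\perp g$. Add to $G$ a function of $g^{\mathsf T}v$, chosen so that on the ray the new map acts as follows:

- for $s\in[-\tfrac14,\,T-\tfrac74]$, it replaces $s$ by $s+1$;
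- for $s\in[T-\tfrac54,\,T-1+M\sigma-\iota/M]$, it replaces $s$ by $s-(T-1)+\iota$;
- for $s\in[T-1+M\sigma,\,T-\tfrac34]$, it sends the state to a point $v^*$, chosen below.

Interpolate the added function linearly, and let it vanish for $s\notin[-1,T]$. This costs eight units and leaves $G$ unchanged near $V$. Near the ray, a transverse component $v_\perp$ contributes only $a'v_\perp$ to the next state.

Start from $v_0\sim\mathcal N(s_0g,\sigma^2I)$, so that initially $s=\sigma\chi$ with $\chi\sim\mathcal N(0,1)$. The network runs through loops of $T$ steps, and $s$ advances by $\iota$ per loop. Outside an event of probability $O(1/M)$, we have $|\chi|<M$, and the fractional part of $M^2-M\chi$ is not in $(0,1/M)$. The trajectory then avoids the gap between the last two intervals. It arrives within $|(v_0)_\perp|$ of $v^*$ at time $(Y+1)T$, where

$$Y=\lceil M^2-M\chi\rceil\in\{1,\dots,2M^2\}.$$

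*The stored orbit.* Every value of $Y$ has probability at most $1/M$. By assigning values greedily, we can attach a path in $X^T$ to each index $0,\dots,2M^2-1$ so that the path with index $2M^2-Y$ has the distribution of the chain, up to total variation $O(|X|^T/M)=O(T^{-3})$.

Concatenate the paths in order of their indices, and lift the result to $V$. Let $v^*$ be the initial state given by Lemma 6 for this sequence. None of these choices depends on $\sigma$. By continuity of the original $G$, all orbits starting sufficiently near $v^*$ follow the sequence within $2\delta$, and they are unaffected by the added units. Choose $\sigma$ so small that $M\sigma+\iota<1/4$, and that $|(v_0)_\perp|$ is below both this tolerance and one with probability at least $1-T^{-3}$.

Begin observing at time $(2M^2+1)T$. Outside the exceptional events, the network is then at the start of the path with index $2M^2-Y$. The Gaussian comparison of A.6 bounds the total error by $O(T^{-3/2})\le1/T$.

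**Part 2.** Take the chain from Lemma 5 with $S=R$, so that $|X|\le CL^R$. Choose a unit vector $g$ for which the numbers $g^{\mathsf T}x$, $x\in X$, are distinct. Choose $\delta\le T^{-2}$ so small that the intervals $I_x=g^{\mathsf T}x+[0,\delta]$ are disjoint. The segment $\mathcal S_x=x+[0,\delta]g$ projects onto $I_x$.

*Transitions.* We define a piecewise-linear curve $f:\mathbb R\to\mathbb R^R$. In the interior of each $I_x$, place disjoint closed intervals of relative lengths $(1-T^{-3})\hat p(x'\mid x)$, one for each $x'\in X$. Let $f$ map the interval for $x'$ affinely onto $\mathcal S_{x'}$.

If $v$ is uniform on $\mathcal S_x$, then $g^{\mathsf T}v$ falls in the interval for $x'$ with probability $(1-T^{-3})\hat p(x'\mid x)$. Conditional on this event, $f(g^{\mathsf T}v)$ is uniform on $\mathcal S_{x'}$. Iterating therefore simulates the chain, with failure probability $T^{-3}$ per step.

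*The first step.* Let $r=\lceil3\sqrt L\rceil$ and $v_0\sim\mathcal N(s_0g,I)$, with $[s_0-r,s_0+r]$ disjoint from all $I_x$. Divide this interval into $2r^2$ pieces of length $1/r$. On each piece, define $f$ as above, using the initial probabilities $\hat p(\cdot\mid *)$.

The variable $\chi=g^{\mathsf T}v_0-s_0$ is standard normal, and $\Pr(|\chi|>r)\le T^{-3}$. The fractional part of $r\chi$ has density

$$1+2\sum_{j\ge1}e^{-2\pi^2r^2j^2}\cos(2\pi js),\qquad s\in[0,1),$$

which is within $T^{-3}$ of one. Up to total variation $O(T^{-3})$, the point $f(g^{\mathsf T}v_0)$ is therefore uniform on a segment drawn from $\hat p(\cdot\mid*)$.

*The network.* Extend $f$ by linear interpolation, with compact support. It has at most $2|X|^2+4r^2|X|+2\le CL^{2R}$ breakpoints. A further $4R$ units, forming scaled copies of $\beta$, cancel the leak $a'v$ on a large cube. Choose this cube to contain all the segments, and to contain $v_0$ with probability at least $1-T^{-3}$. The resulting student has $G(v)=f(g^{\mathsf T}v)$ on the cube.

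Up to an event of probability $O(T^{-2})$, the states $v_1,\dots,v_T$ can be coupled to lie within $\delta$ of a path of the chain. With readout $W$, the comparison of A.6 again bounds the total error by $1/T$. ∎

### A.8 Proof of Proposition 3

Let the student have diagonal observation covariance $\Sigma_y'$. Put $\Delta=\Sigma_y'-\Sigma_y$ and $\kappa=T^{-1/4}$.

We use the following variance test. Suppose that one model gives $T$ independent $\mathcal N(\mu,s)$ variables, with $s\le C$. Suppose that the other gives an arbitrary signal plus independent white Gaussian noise of variance at least $s+\kappa$. Under the first model, the sum of squared deviations from $\mu$ is distributed as $s\chi_T^2$. Under the second, it stochastically dominates $(s+\kappa)\chi_T^2$. By Chebyshev's inequality, the threshold $T(s+\kappa/2)$ separates the models with error $O(1/(T\kappa^2))=o(1)$.

**Case 1: at least $S+1$ diagonal entries of $\Delta$ are below $-\kappa$.** Choose a unit vector $g$ supported on these entries, with $A^{\mathsf T}g=0$. For the student, $g^{\mathsf T}y_t$ is a constant plus white noise. For the teacher, its observation noise has variance larger by at least $\kappa$. The variance test separates the models.

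In the remaining cases, at least $d-S\ge R+1$ diagonal entries of $\Delta$ are at least $-\kappa$. For any channel $i$, choose $R$ of these entries other than $i$. The assumption on $W$ gives a vector $g$, supported on these entries and on $i$, with $g_i=1$ and $W^{\mathsf T}g=0$. There are finitely many such vectors, so $|g|^2\le C_2$ for a constant $C_2$.

**Case 2: $\Delta_{ii}>(C_2+1)\kappa$ for some $i$.** The corresponding vector satisfies $g^{\mathsf T}\Delta g\ge\kappa$. For the teacher, $g^{\mathsf T}y_t$ is white noise. The variance test applies with the roles reversed.

**Case 3: $\Sigma_y'\preceq\Sigma_y+(C_2+1)\kappa I$.** Use only the first $T'=\lfloor T^{1/4}\rfloor$ observations. Increase the teacher's observation covariance to $\Sigma_y+(C_2+1)\kappa I$. This changes their distribution by $O(T'\kappa^2)$ in Kullback–Leibler divergence, and hence by $O(T^{-1/8})$ in total variation.

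After projection by $W^+$, the two noise covariances satisfy the ordering required in Lemma 2. The argument of A.6 therefore applies with $T'$ in place of $T$. Since $\log T'\sim\frac14\log T$, this only changes the constant $c$.

In every case, a student that violates the stated lower bounds has total variation distance $1-o(1)$ from the teacher, uniformly over its parameters. ∎
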